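\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{{\mathcal C}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\begin{document}
\sloppy

\title{Rate-Dependent Distance Bounds for Batch Codes with Restricted Query Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Skachek showed that long linear batch codes of rate $R$, which serve $t$ requests with query size $r$, have relative distance at most $1-PR$, where $P=rt/(rt-t+1)$. We extend this to non-linear codes, and we show that the best coefficient $P$ depends on the rate. Fix $r\ge2$ and $\mu$, and let $R=\mu/(rt)$ and $t\to\infty$. For $\mu>1$, we raise $P$ to $(r-1)/(r-2+r^{-\mu})-o(1)$ over every alphabet. For every integer $m\ge1$ and all $\mu$ in an explicit interval that ends at $m$, the optimal coefficient over unrestricted alphabets tends to $(1-1/r-\dots-1/r^m)^{-1}$. When $r\ge3$ and $m\ge2$, this limit is attained by vector-linear codes, but not by linear codes over any field.
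\end{abstract}

\section{Introduction}

A batch code~\cite{Ishai} stores $k$ symbols on $n$ servers so that any $t$ requests can be answered by disjoint groups of servers. Zhang and Skachek~\cite{ZS} limited each group to $r$ servers. By adapting the methods developed for codes with locality~\cite{Gopalan,Rawat}, they proved that the minimum distance of a linear code of this kind satisfies
\begin{equation}
d\le n-k+1-(t-1)\left(\left\lceil\frac{k}{rt-t+1}\right\rceil-1\right).
\label{eq:ZS}
\end{equation}

Such bounds can be compared through the ratio $(n-d)/k$ for long codes, which we call the \emph{penalty}. MDS codes have penalty $1$. By~(\ref{eq:ZS}), linear batch codes have penalty at least $rt/(rt-t+1)$, which tends to $r/(r-1)$ as $t$ grows. The same limit arises from the bounds for systematic codes with availability~\cite{Rawat,WZ} and from the bound in~\cite{TBF} for availability of all symbols. The bound in~\cite{WZ} is attained over large fields at rates up to about $1/(rt)$. The refinements in~\cite{BK,KF} need availability of all symbols, and so they do not apply to batch codes. An alphabet-dependent variant of~(\ref{eq:ZS}) appears in~\cite{TS}. The survey~\cite{Survey} asks for tighter bounds, and asks whether non-linear batch codes can outperform linear ones.

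In this work, we show that $r/(r-1)$ is only the first in an infinite sequence of optimal penalties. Write the rate as $\mu/(rt)$, fix $r\ge2$ and $\mu$, and let $t\to\infty$. We improve on~(\ref{eq:ZS}) for every $\mu>1$. If $m$ is a positive integer and $\log_r(r^m-r+1)<\mu<m$, then the least penalty of a batch code, over unrestricted alphabets, tends to
\begin{equation}
\left(1-\frac1r-\frac1{r^2}-\dots-\frac1{r^m}\right)^{-1}.
\label{eq:answer}
\end{equation}
For $r=2$ this is $2^m$, whereas~(\ref{eq:ZS}) gives $2$. For $r\ge3$ and $m\ge2$, linear codes have a strictly larger limiting penalty, so linearity is a real restriction in this model. We also prove that~(\ref{eq:ZS}), without the rounding, holds for non-linear codes for all $r,t\ge2$.

The sum $1/r+\dots+1/r^m$ is the optimal download per server, per unit of message, in private information retrieval with $r$ servers and $m$ messages~\cite{SJ1}. Sun and Jafar~\cite{SJ2} showed that it is also the least relative symbol size of a code in which every coordinate lies in a recovery set of size $r$ for each of $m$ messages. Our construction combines such a code with a Reed--Solomon code, and our bound builds on their entropy recursion. Their theorem does not apply directly here: a coordinate of a batch code may serve any number of messages, and the distance concerns sets of about $k$ coordinates. Lemmas~\ref{lem:local} and~\ref{lem:global} deal with these two difficulties.

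\section{Notation}

Let $[n]=\{1,\dots,n\}$, and let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. The restriction of a word $\by$ to a set of coordinates $S$ is written $\by_S$. We always assume that $r,t\ge2$.

\begin{definition}[\cite{ZS}]
Consider an encoder $\C:\Sigma^k\to\Sigma^n$, and write $\by=\C(\bx)$. A set $S\subseteq[n]$ is a \emph{recovery set} for $x_i$ if $x_i$ is a function of $\by_S$. We call $\C$ a \emph{$(k,n,r,t)$ batch code} if, for any $i_1,\dots,i_t\in[k]$, not necessarily distinct, the symbols $x_{i_1},\dots,x_{i_t}$ have pairwise disjoint recovery sets of size at most $r$.
\end{definition}

The code is \emph{linear} if $\Sigma$ is a field and $\C$ is $\Sigma$-linear. It is \emph{vector-linear} if $\Sigma=\ff^B$ for a field $\ff$ and $\C$ is $\ff$-linear. Its minimum Hamming distance over $\Sigma$ is denoted by $d$.

The \emph{load} of the code is $rtk/n$. Let $P_{r,t}(\mu)$ be the infimum of $\liminf\,(n-d)/k$ over all sequences of $(k,n,r,t)$ batch codes of load at least $\mu$ with $k\to\infty$. The alphabet may vary along the sequence, and $\inf\emptyset=\infty$. Define $P^{\rm lin}_{r,t}(\mu)$ in the same way for linear codes. Both are non-decreasing in $\mu$.

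For each $i\in[k]$ we fix $t$ disjoint, inclusion-minimal recovery sets for $x_i$, each of size at most $r$. If $S$ is one of them, then the pair $(i,S)$ is an \emph{edge} of \emph{color} $i$. There are $kt$ edges. For a set $F$ of edges, $c(F)$ is the set of their colors, and $V(F)$ is the union of their recovery sets. Our upper bounds on $d$ use only these edges. Hence they also hold for PIR codes with restricted query size, and for systematic codes whose information symbols have locality $r$ and availability $t-1$.

We take $\bx$ to be uniform on $\Sigma^k$, and we measure entropy to the base $|\Sigma|$. For $T,\Gamma\subseteq[n]$, put $\nu(T)=|T|-H(\by_T)$ and
\[
\nu(T|\Gamma)=\nu(\Gamma\cup T)-\nu(\Gamma)=|T\setminus\Gamma|-H(\by_T|\by_\Gamma)\ge0 .
\]

\begin{lemma}
\label{lem:singleton}
If $H(\by_\Gamma)<k$, then $n-d\ge|\Gamma|$ and $n-d\ge k-1+\nu(\Gamma)$.
\end{lemma}

\begin{proof}
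The map $\bx\mapsto\by_\Gamma$ is not injective, so two distinct codewords agree on $\Gamma$. This gives the first inequality. For the second, apply the first to a maximal set $\Gamma'\supseteq\Gamma$ with $H(\by_{\Gamma'})<k$. It satisfies $H(\by_{\Gamma'})\ge k-1$ and $\nu(\Gamma')\ge\nu(\Gamma)$.
\end{proof}

\section{Upper Bound for Non-Linear Batch Codes}

Distance bounds for codes with locality were extended to non-linear codes in~\cite{FY,PD,Rawat}. There, the recovered symbol is a coordinate of the codeword. This need not be so in a batch code, and the gain from a set of recovery sets shrinks once $x_i$ is partly known. Let $U_i$ be the union of the $t$ recovery sets of $x_i$.

\begin{lemma}
\label{lem:gain}
For all $i\in[k]$ and $\Gamma\subseteq[n]$,
\[
\nu(U_i|\Gamma)\ge(t-1)H(x_i|\by_\Gamma).
\]
\end{lemma}

\begin{proof}
Let $h=H(x_i|\by_\Gamma)$. Every edge $(i,S)$ satisfies $H(\by_S|\by_\Gamma,x_i)=H(\by_S|\by_\Gamma)-h\le|S\setminus\Gamma|-h$. Therefore $H(\by_{U_i}|\by_\Gamma)\le h+|U_i\setminus\Gamma|-th$.
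\end{proof}

\begin{theorem}
\label{thm:nonlinear}
Every $(k,n,r,t)$ batch code satisfies
\[
d\le n-k+1-(t-1)\left(\frac{k}{rt-t+1}-1\right).
\]
\end{theorem}

\begin{proof}
Put $\kappa=rt-t+1$ and $\Gamma_0=\emptyset$. While $H(\by_{\Gamma_{j-1}})<k$, consider all nonempty subsets of the sets $U_i\setminus\Gamma_{j-1}$, $i\in[k]$. Choose among them a set $T_j$ that maximizes $\rho_j=\nu(T_j|\Gamma_{j-1})/|T_j|$, and let $\Gamma_j=\Gamma_{j-1}\cup T_j$. Some $x_i$ is not determined by $\by_{\Gamma_{j-1}}$, so Lemma~\ref{lem:gain} shows that $T_j$ exists and that $\rho_j>0$. Let $\tau$ be the last step. Write
\[
h_j=H(\by_{T_j}|\by_{\Gamma_{j-1}}),\quad \nu_j=|T_j|-h_j,\quad \theta_j=\min_{\ell\le j}\rho_\ell .
\]
Then $\sum_jh_j=k$. Let $W_j=T_j$ for $j<\tau$, and let $W_\tau=[n]\setminus\Gamma_{\tau-1}$.

Call $j$ a \emph{record} if $\rho_j=\theta_j$. For every record $j$ and every $i$,
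\begin{equation}
\nu(U_i|\Gamma_{j-1})\le\sum_{\ell\ge j}\theta_\ell\,|U_i\cap W_\ell| .
\label{eq:record}
\end{equation}
To see this, cut the range $j,\dots,\tau$ before each record, so that $\theta_\ell$ is constant on each resulting interval. Add the sets $U_i\cap W_\ell$ to $\Gamma_{j-1}$ one interval at a time. The part $W$ that belongs to an interval starting at $j'$ is disjoint from $\Gamma_{j'-1}$, and it is added to a subset of $\Gamma_{j'-1}$. It thus increases $\nu$ by at most $\nu(W|\Gamma_{j'-1})\le\theta_{j'}|W|$. This proves~(\ref{eq:record}).

Let $a_\ell=\sum_i|U_i\cap W_\ell|$. Since $\sum_iH(x_i|\by_{\Gamma_{j-1}})\ge\sum_{\ell\ge j}h_\ell$, Lemma~\ref{lem:gain} and~(\ref{eq:record}) give
\[
(t-1)\sum_{\ell\ge j}h_\ell\le\sum_{\ell\ge j}\theta_\ell a_\ell
\]
for every record $j$. Multiply this by $1/\theta_j-1/\theta_{j-1}$, where $1/\theta_0=0$. This factor is nonnegative, and it vanishes unless $j$ is a record. Summing over $j$, we get
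\[
(t-1)\sum_\ell h_\ell/\theta_\ell\le\sum_\ell a_\ell\le krt .
\]
Thus the mean of the sequence $1/\theta_\ell$, with weights $h_\ell$, is at most $rt/(t-1)$. The sequence is non-decreasing, so the same holds for its initial segments. As $1/\theta_\ell\ge1/\rho_\ell=1+h_\ell/\nu_\ell$, we obtain $\sum_{\ell\le j}h_\ell^2/\nu_\ell\le\frac{\kappa}{t-1}H(\by_{\Gamma_j})$. By the Cauchy--Schwarz inequality,
\begin{equation}
\nu(\Gamma_j)\ge\frac{t-1}{\kappa}\,H(\by_{\Gamma_j}),\qquad 0\le j\le\tau .
\label{eq:prefix}
\end{equation}

Finally, $h_\tau+\nu_\tau\le rt$, so $h_\tau\le\kappa$ or $\nu_\tau\le t-1$. Use~(\ref{eq:prefix}) with $j=\tau-1$ in the first case, and with $j=\tau$ in the second. In both cases $\nu(\Gamma_{\tau-1})\ge(t-1)(k/\kappa-1)$, and Lemma~\ref{lem:singleton} completes the proof.
\end{proof}

\section{Rate-Dependent Upper Bound}

If the load exceeds $1$, then recovery sets of different colors overlap, or some of them have fewer than $r$ elements. We show that this creates small sets of coordinates with low conditional entropy. We then assemble these sets into one large set on which two codewords agree.

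\begin{definition}
A set $F$ of edges is \emph{$\lambda$-dense} if some nonempty $T\subseteq V(F)$ satisfies $H(\by_T|\bx_{c(F)})\le(1-\lambda)|T|$.
\end{definition}

For an integer $s\ge0$, denote
\[
N_s=1+s(r-1),\qquad \lambda_s=\frac{s}{N_s}=\frac{1-1/N_s}{r-1}.
\]
The sequence $\lambda_s$ increases to $1/(r-1)$. Every edge $(i,S)$ satisfies $H(\by_S|x_i)\le|S|-1$. Hence an edge with $|S|<r$ is $\lambda_s$-dense on its own, for every $s$.

The next proof adapts the recursion of~\cite[Lemma~1]{SJ2}. It passes through the edges in order, in the spirit of the arguments on increasing trails~\cite{GK}.

\begin{lemma}
\label{lem:local}
Let $s\ge1$. In a $(k,n,r,t)$ batch code, every set $E$ of more than $\frac nr\log_rN_{s-1}$ edges has a $\lambda_s$-dense subset of at most $rs$ edges.
\end{lemma}

\begin{figure}[t]
\centering\footnotesize
\begin{tabular}{l}
\hline\hline
\\
{\bf Input:} a set $E$ of edges of size $r$, and an integer $s\ge1$\\
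1: $(w_a,F_a,T_a)=(1,\emptyset,\{a\})$ for every $a\in[n]$\\
2: for each $(i,S)\in E$, in non-decreasing order of $i$, do\\
3: \quad $w=\sum_{a\in S}w_a$\\
4: \quad $F=\{(i,S)\}\cup\bigcup_{a\in S}F_a$ and $T=\bigcup_{a\in S}T_a$\\
5: \quad if $w\ge N_s$, then stop and output $(w,F,T)$\\
6: \quad $(w_a,F_a,T_a)=(w,F,T)$ for every $a\in S$\\
7: end for\\
\\
\hline\hline
\end{tabular}
\caption{Algorithm for merging recovery sets}
\label{fig:merge}
\end{figure}

\begin{proof}
Suppose that there is no such subset. Then all edges of $E$ have size $r$. Run the algorithm in Figure~\ref{fig:merge}.

We first show that it stops in line~5. All weights are congruent to $1$ modulo $r-1$, so every stored weight $w_a$ is at most $N_{s-1}$. By the inequality of arithmetic and geometric means, $w^r\ge r^r\prod_{a\in S}w_a$. Thus each execution of line~6 multiplies $\prod_{a\in[n]}w_a$ by at least $r^r$. If the loop were completed, we would have $r^{r|E|}\le N_{s-1}^{\,n}$, contrary to the assumption on $|E|$.

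By induction, $|F_a|\le(w_a-1)/(r-1)\le s-1$ for every stored triple. Every triple formed in lines 3--4 therefore has $|F|\le1+r(s-1)\le rs$. It also has $T=V(F)$.

For $J\subseteq[k]$ and $X\subseteq[n]$, define
\[
\Delta_J(X)=H(\by_X|\bx_J)-(1-\lambda_s)|X| .
\]
This function is submodular in $X$ and non-increasing in $J$. We claim that every triple $(w,F,T)$ in the algorithm satisfies
\begin{equation}
\Delta_{c(F)}(T)\le\frac{1-w/N_s}{r-1}.
\label{eq:invariant}
\end{equation}
For the initial triples, this says that $H(y_a)\le1$.

Consider the step that handles $(i,S)$, and put $J=c(F)\setminus\{i\}$. Edges of color $i$ are disjoint, so no $a\in S$ has yet been updated by an edge of that color. Hence all colors in $F_a$ are smaller than $i$, and $c(F_a)\subseteq J$. Since $F$ is not $\lambda_s$-dense, $\Delta_J(X)\ge\Delta_{c(F)}(X)\ge0$ for all $X\subseteq T$. A nonnegative submodular function is subadditive, and so
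\[
\Delta_J(T)\le\sum_{a\in S}\Delta_J(T_a)\le\sum_{a\in S}\Delta_{c(F_a)}(T_a)\le\frac{r-w/N_s}{r-1}.
\]
The symbol $x_i$ is a function of $\by_T$, and it is independent of $\bx_J$. Therefore $\Delta_{c(F)}(T)=\Delta_J(T)-1$, which proves~(\ref{eq:invariant}).

The output has $w\ge N_s$, so~(\ref{eq:invariant}) shows that its set $F$ is $\lambda_s$-dense. This is a contradiction.
\end{proof}

Different dense sets may share many coordinates. To control this, we use a variant of the sampling argument of Katz and Trevisan~\cite{KT}. Given $\Gamma\subseteq[n]$ and $\eta>0$, call an edge $(i,S)$ \emph{exposed} if $I(x_i;\by_{S\cap\Gamma})\ge\eta$.

\begin{lemma}
\label{lem:exposed}
At most $2t^{1-1/r}|\Gamma|/\eta$ edges are exposed.
\end{lemma}

\begin{proof}
Let $b_i\le t$ be the number of exposed edges of color $i$. Form $Z\subseteq\Gamma$ by keeping each element independently with probability $t^{-1/r}$. For edges of one color, the events $S\cap\Gamma\subseteq Z$ are independent, and each has probability at least $1/t$. Hence, with probability at least $1-e^{-b_i/t}\ge b_i/(2t)$, the set $Z$ satisfies $I(x_i;\by_Z)\ge\eta$. For every fixed $Z$, the independence of the $x_i$ gives $\sum_iI(x_i;\by_Z)\le I(\bx;\by_Z)\le|Z|$. Averaging over $Z$ yields $\eta\sum_ib_i/(2t)\le t^{-1/r}|\Gamma|$.
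\end{proof}

\begin{lemma}
\label{lem:global}
Let $0<\lambda<1/(r-1)$, let $0<\gamma\le1$, and let $L$ be a positive integer. There is a constant $K=K(r,\lambda,\gamma,L)$ with the following property. If every set of more than $(1-\gamma)kt$ edges of a $(k,n,r,t)$ batch code has a $\lambda$-dense subset of at most $L$ edges, then
\[
n-d\ge\left(1-Kt^{-1/(rL)}\right)\frac{k}{1-\lambda}-K .
\]
\end{lemma}

\begin{proof}
Put $\eta=1-(r-1)\lambda>0$, and let $M\ge0$ be the largest integer with
\begin{equation}
M^L\le\frac{\gamma\eta(1-\lambda)}{2L}\,t^{1/r}.
\label{eq:M}
\end{equation}
If $M=0$, then $t$ is bounded, and the claim is trivial for large $K$. Assume that $M\ge1$.

By removing dense subsets one after another, we find at least $\gamma kt/L$ pairwise disjoint $\lambda$-dense sets of at most $L$ edges each. Split $[k]$ into $M$ parts of size at most $k/M+1$. The colors of each dense set lie in a union of at most $L$ parts. By the pigeonhole principle and~(\ref{eq:M}), there is a set $J\subseteq[k]$, with $|J|\le Lk/M+L$, that contains all the colors of at least
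\begin{equation}
\frac{\gamma kt}{LM^L}\ge\frac{2t^{1-1/r}}{\eta}\cdot\frac{k}{1-\lambda}
\label{eq:many}
\end{equation}
of these dense sets.

Let $G=(k-|J|)/(1-\lambda)$. We show that $n-d\ge G-rL$, which suffices because $M=\Omega(t^{1/(rL)})$. We may assume that $G>0$. Choose a largest set $\Gamma\subseteq[n]$ such that
\begin{equation}
|\Gamma|<G\quad\text{and}\quad H(\by_\Gamma|\bx_J)\le(1-\lambda)|\Gamma| .
\label{eq:Gamma}
\end{equation}
The empty set qualifies, so $\Gamma$ exists. We have $H(\by_\Gamma)\le|J|+(1-\lambda)|\Gamma|<k$, and thus $n-d\ge|\Gamma|$ by Lemma~\ref{lem:singleton}.

By Lemma~\ref{lem:exposed}, the number of exposed edges is smaller than the right-hand side of~(\ref{eq:many}). Hence one of the dense sets $F$ has $c(F)\subseteq J$ and has no exposed edge. There are two cases.

\smallskip\noindent
{\bf Case 1: $V(F)\cap\Gamma=\emptyset$.} Take the set $T$ from the definition of density. Then $H(\by_T|\by_\Gamma,\bx_J)\le(1-\lambda)|T|$.

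\smallskip\noindent
{\bf Case 2: $S\cap\Gamma\ne\emptyset$ for some $(i,S)\in F$.} Take $T=S\setminus\Gamma$, so that $|T|\le r-1$. The edge is not exposed, and so $H(x_i|\by_{S\cap\Gamma})>1-\eta=(r-1)\lambda$. In particular, $T\ne\emptyset$. Moreover,
\begin{align*}
H(\by_T|\by_\Gamma,\bx_J)&\le H(\by_T|\by_{S\cap\Gamma},x_i)\\
&=H(\by_T|\by_{S\cap\Gamma})-H(x_i|\by_{S\cap\Gamma})\\
&\le|T|-(r-1)\lambda\le(1-\lambda)|T| .
\end{align*}

In both cases $T$ is disjoint from $\Gamma$, we have $1\le|T|\le rL$, and $\Gamma\cup T$ satisfies the second condition in~(\ref{eq:Gamma}). By the choice of $\Gamma$, it violates the first. Therefore $|\Gamma|\ge G-rL$.
\end{proof}

We can now prove our main bound.

\begin{theorem}
\label{thm:main}
Let $r\ge2$ and $\mu>0$, and let $s$ be the least integer with $N_s\ge r^\mu$. There is a constant $K=K(r,\mu)$ such that every $(k,n,r,t)$ batch code with $k/n\ge\mu/(rt)$, over any alphabet, satisfies
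\[
d\le n-\frac{r-1}{r-2+1/N_s}\left(1-Kt^{-1/(r^2s)}\right)k+K .
\]
\end{theorem}

\begin{proof}
We have $s\ge1$ and $1\le N_{s-1}<r^\mu$. Thus $\gamma=1-(\log_rN_{s-1})/\mu$ lies in $(0,1]$, and $(1-\gamma)kt\ge\frac nr\log_rN_{s-1}$. By Lemma~\ref{lem:local}, we may apply Lemma~\ref{lem:global} with $\lambda=\lambda_s$ and $L=rs$. It remains to note that $1-\lambda_s=(r-2+1/N_s)/(r-1)$.
\end{proof}

\begin{example}
Take $r=2$, rate $R=2/t$, and a large $t$. Then $\mu=4$ and $N_s=16$. For long codes, (\ref{eq:ZS}) gives $d/n\le1-(2-o(1))R$, whereas Theorem~\ref{thm:main} gives $d/n\le1-(16-o(1))R$.
\end{example}

\section{Tightness of the Bound}

Denote
\[
\pi_r(\mu)=\frac{r-1}{r-2+r^{-\mu}} .
\]
For a positive integer $m$, the value $\pi_r(m)$ equals~(\ref{eq:answer}).

Codes with the parameters in the next lemma are due to Sun and Jafar~\cite{SJ2}. For completeness we give a short proof, which runs all shifts of the scheme of Tian, Sun and Chen~\cite{TSC} in parallel. A \emph{line in direction $i$} is a set of $r$ points of $\zz_r^m$ that differ only in their $i$-th entry.

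\begin{lemma}
\label{lem:cube}
Let $m\ge1$ and $B=(r-1)r^m$. Over any field $\ff$, there is a linear encoding of $x_1,\dots,x_m\in\ff^B$ into vectors $z_v\in\ff^{r^m-1}$, $v\in\zz_r^m$, such that $x_i$ is determined by the vectors on any line in direction $i$.
\end{lemma}

\begin{proof}
Index the entries of $x_i$ as $x_i(u,j)$, where $u\in\zz_r^m$ and $j\in\zz_r\setminus\{0\}$, and put $x_i(u,0)=0$. Define
\[
z_v(u)=\sum_{i=1}^mx_i(u,v_i-u_i),\qquad u\in\zz_r^m .
\]
Since $z_v(v)=0$, only $r^m-1$ entries of $z_v$ need to be stored. Fix $u$, and let $v$ run over a line in direction $i$. Only the $i$-th summand changes, and it vanishes when $v_i=u_i$. By subtracting the value of $z_v(u)$ at that point from the other values, we obtain $x_i(u,j)$ for every $j$.
\end{proof}

\begin{theorem}
\label{thm:construction}
Let $m\ge1$ divide $k$, let $n\ge k(rt/m+r^m+1)$, and put $B=(r-1)r^m$. For every finite field $\ff$ with $|\ff|\ge nB$, there is a systematic vector-linear $(k,n,r,t)$ batch code over $\ff^B$ with $d>n-\pi_r(m)k$.
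\end{theorem}

\begin{proof}
Put $A=B-r^m+1$, so that $B/A=\pi_r(m)$. Let $f$ be the polynomial of degree less than $kB$ whose values at $kB$ fixed points of $\ff$ are the entries of $\bx$. The first $k$ coordinates store $\bx$. Each of the other coordinates stores the values of $f$ at $A$ further points, all points being distinct. This leaves room for $r^m-1$ field elements in each such coordinate.

Split the information symbols into groups of size $m$. Encode each group by Lemma~\ref{lem:cube}, and call the resulting $r^m$ vectors its \emph{cube}. Store $b=\lceil t/r^{m-1}\rceil+m-1$ copies of each cube in the free room, one vector per coordinate. This needs $(k/m)br^m\le k(rt/m+r^m)\le n-k$ coordinates. Fill any remaining room with zeros.

Suppose that the symbols of a group are requested $t_1,\dots,t_m$ times, where $\sum_it_i\le t$. A cube has $r^{m-1}$ disjoint lines in each direction, so $\lceil t_i/r^{m-1}\rceil$ copies of it serve the $i$-th symbol. The sum of these numbers is an integer smaller than $t/r^{m-1}+m$, and hence it is at most $b$. Thus the code is a $(k,n,r,t)$ batch code.

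Every coordinate contains at least $A$ values of $f$. Two distinct polynomials of degree less than $kB$ agree at fewer than $kB$ points. Hence two distinct codewords agree in fewer than $kB/A$ coordinates.
\end{proof}

\begin{example}
Take $r=m=2$, and write $x_1=(a_u)$ and $x_2=(b_u)$, $u\in\zz_2^2$. The cube is
\begin{align*}
z_{00}&=(b_{01},\;a_{10},\;a_{11}+b_{11}),\\
z_{10}&=(a_{00},\;a_{01}+b_{01},\;b_{11}),\\
z_{01}&=(b_{00},\;a_{10}+b_{10},\;a_{11}),\\
z_{11}&=(a_{00}+b_{00},\;a_{01},\;b_{10}).
\end{align*}
Each vector occupies three quarters of a coordinate. The last quarter holds a value of $f$, and $d>n-4k$.
\end{example}

\begin{corollary}
\label{cor:exact}
Fix $r\ge2$, and let $t\to\infty$.
\begin{enumerate}
\item If $m$ is a positive integer and $\mu$ is fixed, with $\log_r(r^m-r+1)<\mu<m$, then $P_{r,t}(\mu)\to\pi_r(m)$.
\item For every fixed $\mu>0$,
\[
\pi_r(\mu)-o(1)\le P_{r,t}(\mu)\le\pi_r(\lfloor\mu\rfloor+1)+o(1).
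\]
\item If $r\ge3$, $\mu=\mu(t)\to\infty$, and $\mu\le(1-\epsilon)\log_rt$ for a fixed $\epsilon>0$, then $P_{r,t}(\mu)\to(r-1)/(r-2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The shortest codes in Theorem~\ref{thm:construction} have load
\begin{equation}
\frac{m}{1+m(r^m+1)/(rt)},
\label{eq:load}
\end{equation}
which tends to $m$ when $m$ is fixed. This gives the upper bounds in 1) and 2). The lower bound in 2) follows from Theorem~\ref{thm:main}, since $N_s\ge r^\mu$. In 1) we have $N_s=r^m$, because $r^m\equiv1\pmod{r-1}$.

In 3), the lower bound follows from 2) and from the monotonicity in $\mu$. For the upper bound, take $m=\lceil(1-\epsilon/2)\log_rt\rceil$. Then~(\ref{eq:load}) equals $(1-o(1))m$, which is at least $\mu$ for large $t$, and $\pi_r(m)<(r-1)/(r-2)$.
\end{proof}

Since $\pi_r(1)=r/(r-1)$, the limiting penalty given by~(\ref{eq:ZS}) is optimal for every $\mu<1$, and for no $\mu>1$. The codes in Theorem~\ref{thm:construction} are systematic, so Corollary~\ref{cor:exact} also holds for systematic codes whose information symbols have locality $r$ and availability $t-1$.

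\section{Further Improvement for Linear Codes}

The construction above splits each symbol into parts. For $r\ge3$ and $m\ge2$, we now show that linear codes cannot match it.

\begin{lemma}
\label{lem:linear}
Let $r\ge3$ and $s\ge1$. In a linear $(k,n,r,t)$ batch code, every set $E$ of more than $\lambda_{s-1}n$ edges has a $\lambda_s$-dense subset of at most $s$ edges.
\end{lemma}

\begin{proof}
We may assume that all edges of $E$ have size $r$. By linearity and by the minimality of the recovery sets, each edge $e=(i,S)$ has a vector $u_e$ with support exactly $S$ such that $x_i=\langle u_e,\by\rangle$. If the vectors $u_e$, $e\in F$, are linearly independent, then
\begin{equation}
H(\by_{V(F)}|\bx_{c(F)})\le|V(F)|-|F| .
\label{eq:rank}
\end{equation}

Some connected component of the hypergraph $E$ has more than $\lambda_{s-1}$ edges per coordinate. List its edges as $e_1,e_2,\dots$, so that each edge after the first meets the union of its predecessors. Let $j\le s$ be the largest index such that each of $e_2,\dots,e_j$ meets that union in exactly one coordinate. The edges $e_1,\dots,e_j$ cover $N_j$ coordinates, and their vectors are independent. If $j=s$, then we are done by~(\ref{eq:rank}).

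Otherwise $j/N_j\le\lambda_{s-1}$, so the component has another edge $e_{j+1}$. It meets the union of its predecessors in at least two coordinates. Thus $e_1,\dots,e_{j+1}$ cover at most $(j+1)(r-1)$ coordinates. As $\lambda_s<1/(r-1)$, it suffices by~(\ref{eq:rank}) to show that $u_{e_{j+1}}$ is not a combination of $u_{e_1},\dots,u_{e_j}$.

It is not a multiple of one of them, since the two edges would then have the same support and the same color. Consider a combination with at least two nonzero coefficients, and add its terms in order. The first two terms give weight at least $2r-2$. Each further term creates at least $r-1$ nonzero entries and cancels at most one. The combination therefore has weight at least $2r-2>r$, and it differs from $u_{e_{j+1}}$.
\end{proof}

\begin{theorem}
\label{thm:linear}
Fix $r\ge3$ and $\mu\ge r/(r-1)$. Then
\[
\liminf_{t\to\infty}P^{\rm lin}_{r,t}(\mu)\ge\frac{r-1}{r-2}.
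\]
If also $\mu<2r/(r-1)$, then $P^{\rm lin}_{r,t}(\mu)\to(r-1)/(r-2)$.
\end{theorem}

\begin{proof}
Fix $s\ge1$. The number $\gamma=1-r\lambda_{s-1}/\mu$ is positive, and $(1-\gamma)kt\ge\lambda_{s-1}n$ for codes of load at least $\mu$. By Lemmas~\ref{lem:linear} and~\ref{lem:global}, the lower limit is at least $1/(1-\lambda_s)$. Letting $s\to\infty$ proves the first claim.

For the second claim, we split up the parities $x_i+x_j$ of the codes in~\cite{TS}, and we choose the coefficients generically, as in~\cite{Gopalan,WZ}. Let $t$ divide $k$, and partition $[k]$ into groups of size $t$. Store $\bx$. For every pair $\{i,j\}$ inside a group, store a \emph{block} of $r-1$ linear forms in $\bx$ whose sum is $x_i+x_j$. The length is $k(1+(t-1)(r-1)/2)$, so the load tends to $2r/(r-1)$.

Suppose that $p$ distinct symbols of a group are requested. Read one copy of each directly. At most $t-p$ requests remain in this group, and we assign to them distinct unrequested symbols of the group. A request for $x_i$ that is assigned $x_j$ is served by $x_j$ and the block of $\{i,j\}$. These recovery sets are disjoint and have size at most $r$.

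Regard the coefficients of the first $r-2$ forms of each block as variables. By choosing the variables, we can give arbitrary values to any $r-2$ forms in each block. Every set of at least $k(r-1)/(r-2)$ coordinates has a subset of size $k$ that contains no complete block. The forms in this subset can be made equal to $x_1,\dots,x_k$ in some order, so their determinant is a nonzero polynomial. Over a large enough field, all these determinants can be made nonzero at once. Then $n-d<k(r-1)/(r-2)$.
\end{proof}

\begin{corollary}
Let $r\ge3$, let $m\ge2$ be an integer, and let $\log_r(r^m-r+1)<\mu<m$. Then
\[
\lim_{t\to\infty}P_{r,t}(\mu)<\liminf_{t\to\infty}P^{\rm lin}_{r,t}(\mu).
\]
\end{corollary}

\begin{proof}
Here $\mu>\log_r(r^2-r+1)\ge3/2\ge r/(r-1)$, and $\pi_r(m)<(r-1)/(r-2)$. Apply Corollary~\ref{cor:exact} and Theorem~\ref{thm:linear}.
\end{proof}

\begin{example}
Take $r=3$ and $R=0.6/t$, so that $\mu=1.8\in(\log_37,2)$. As $t\to\infty$, the bound~(\ref{eq:ZS}) gives a penalty of at least $3/2$. The optimal penalty tends to $9/5$ for general codes, and to $2$ for linear codes.
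\end{example}

\section{Numerical Results}

Table~\ref{tab:penalty} compares the limiting penalties. The rows indexed by $m$ are the exact values for $\log_r(r^m-r+1)<\mu<m$. The last row is the lower bound of Theorem~\ref{thm:linear}, which applies to the intervals with $m\ge2$ and is exact on the interval with $m=2$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|cccc}
\hline\hline
 & $r=2$ & $r=3$ & $r=4$ & $r=5$\\ \hline
Bound~(\ref{eq:ZS}) & 2 & 1.5 & 1.3333 & 1.25\\ \hline
$m=1$ & 2 & 1.5 & 1.3333 & 1.25\\
$m=2$ & 4 & 1.8 & 1.4545 & 1.3158\\
$m=3$ & 8 & 1.9286 & 1.4884 & 1.3298\\
$m=4$ & 16 & 1.9756 & 1.4971 & 1.3326\\ \hline
Linear codes & -- & 2 & 1.5 & 1.3333\\
\hline\hline
\end{tabular}
\caption{The penalty $(n-d)/k$ as $t\to\infty$.}
\label{tab:penalty}
\end{table}

These values are limits over unrestricted alphabets. The error term in Theorem~\ref{thm:main} decays slowly, and we claim no numerical improvement for the values $t\le5$ tabulated in~\cite{ZS}. For those values, Theorem~\ref{thm:nonlinear} shows that the asymptotic bound of~\cite{ZS} also holds for non-linear codes. Between the intervals in part~1) of Corollary~\ref{cor:exact}, we have bounded the optimal penalty from both sides, but we have not determined it.

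\begin{thebibliography}{99}

\bibitem{Ishai} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Batch codes and their applications,'' in \emph{Proc. STOC}, 2004.

\bibitem{ZS} H. Zhang and V. Skachek, ``Bounds for batch codes with restricted query size,'' in \emph{Proc. ISIT}, 2016; arXiv:1510.08883.

\bibitem{Gopalan} P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{Rawat} A. S. Rawat, D. S. Papailiopoulos, A. G. Dimakis, and S. Vishwanath, ``Locality and availability in distributed storage,'' arXiv:1402.2011.

\bibitem{WZ} A. Wang and Z. Zhang, ``Repair locality with multiple erasure tolerance,'' arXiv:1306.4774.

\bibitem{TBF} I. Tamo, A. Barg, and A. Frolov, ``Bounds on the parameters of locally recoverable codes,'' arXiv:1506.07196.

\bibitem{BK} S. B. Balaji and P. V. Kumar, ``Bounds on the rate and minimum distance of codes with availability,'' arXiv:1611.00159.

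\bibitem{KF} S. Kruglik and A. Frolov, ``Bounds and constructions of codes with all-symbol locality and availability,'' arXiv:1702.01314.

\bibitem{TS} E. K. Thomas and V. Skachek, ``Constructions and bounds for batch codes with small parameters,'' arXiv:1701.07579.

\bibitem{Survey} V. Skachek, ``Batch and PIR codes and their connections to locally repairable codes,'' arXiv:1611.09914.

\bibitem{SJ1} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{SJ2} H. Sun and S. A. Jafar, ``On the capacity of locally decodable codes,'' arXiv:1812.05566.

\bibitem{FY} M. Forbes and S. Yekhanin, ``On the locality of codeword symbols in non-linear codes,'' \emph{Discrete Math.}, vol.~324, 2014.

\bibitem{PD} D. S. Papailiopoulos and A. G. Dimakis, ``Locally repairable codes,'' in \emph{Proc. ISIT}, 2012.

\bibitem{GK} R. L. Graham and D. J. Kleitman, ``Increasing paths in edge ordered graphs,'' \emph{Period. Math. Hungar.}, vol.~3, 1973.

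\bibitem{KT} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.

\bibitem{TSC} C. Tian, H. Sun, and J. Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' arXiv:1808.07536.

\end{thebibliography}

\end{document}
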